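\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\QED}{\hfill QED}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE A Short Proof of the Cover Characterization \\
   of Popular Matchings with One-Sided Ties}\\
\vspace{8mm}
{\large Claude. Autonomous unpublished manuscript}

\begin{quote}
{\bf Abstract}
In this paper, we reprove the theorem of Matsui and Hamaguchi
that describes all popular matchings, for one-sided preference lists
with ties and last resorts, by an arbitrary minimum cover
of the first-choice graph.
Starting from the definition of popularity, we need only
an exchange of single edges, one count of votes, and K\"onig's theorem.
The characterization of Abraham et al., which the original proof quotes,
is proved on the way.
\end{quote}
\end{center}

\section{Introduction}

In this paper, we study popular matchings between applicants,
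who rank posts with ties allowed, and posts, which have no preferences.
Popularity goes back to G\"ardenfors~\cite{G}.
Abraham et al.~\cite{AIKM} characterized the popular matchings of this model
by first and second choices (Theorem~\ref{Abraham} below).
Their proof analyzes alternating paths, using the partition of the vertices
of the first-choice graph into even, odd and unreachable ones.
The same partition was later used to minimize costs on posts~\cite{KNN}
and to reduce the counting of popular matchings
to that of perfect matchings~\cite{ACJ}.
Matsui and Hamaguchi~\cite{MH} described the set of popular matchings
by any minimum cover of the first-choice graph (Theorem~\ref{Main} below).
They quote Theorem~\ref{Abraham}, encode it in a weighted matching problem,
and apply the integrality of the bipartite matching polytope,
linear programming duality and K\"onig's theorem.
More recently, Kanaya and Takazawa~\cite{KT} derived Theorem~\ref{Abraham}
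from a maximum weight formulation of popularity, by means of the theorems
of Egerv\'ary and K\"onig and the same vertex partition.

We prove both theorems without linear programming, alternating paths
or the vertex partition.
The key is that a matching is popular exactly when its first-choice edges
form a maximum matching in one unweighted graph,
consisting of all first-choice edges and all edges that would make
an applicant better off (Lemma~\ref{votes}).
K\"onig's theorem is the only result we quote, and it enters only
in the last step.
A few lines in Section~5 prove it too, by the same exchange.

Some of our ingredients are known.
Lemma~\ref{exchange} is a special case of a theorem of Mendelsohn
and Dulmage~\cite{MD}.
The construction in Lemma~\ref{votes} adapts the idea of Abraham et al.\
of promoting a displaced applicant to a first choice;
a count takes the place of their case analysis.
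B\'erczi-Kov\'acs and Kosztol\'anyi~\cite{BK} reduced popularity testing
to maximum matching testing in a different model,
where every vertex has strict preferences.
Our last step is the familiar equality case of K\"onig's theorem.

\section{Main Result}

We use the model and notation of~\cite{MH}.
Let $G=(A\cup P,E)$ be a finite bipartite graph between {\em applicants} $A$
and {\em posts} $P$.
Every applicant $a$ ranks her neighbors in a weak order.
Her unique worst neighbor is a {\em last resort} $l(a)$,
adjacent to nobody else.
For a matching $N$, we write $A(N)$ and $P(N)$ for the sets of
applicants and posts that it matches, and $N(a)$ for the post of $a\in A(N)$.
We call $N$ {\em applicant-complete} if $A(N)=A$.
The word ``maximum'' always refers to cardinality.

An applicant compares two matchings by the posts they give her,
and finds being unmatched worse than any post on her list.
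Let $\Delta(M',M)$ be the number of applicants preferring $M'$ to $M$
minus the number preferring $M$ to $M'$.
A matching $M$ is {\em popular} if $\Delta(M',M)\le 0$
for every matching $M'$ of $G$.
Every popular matching is applicant-complete,
as an unmatched applicant could take her last resort.

Let $f(a)\neq\emptyset$ be the set of best posts on the list of $a$.
The {\em first-choice graph} is $G_1=(A\cup P,E_1)$
with $E_1=\{(a,p)\mid p\in f(a)\}$,
and ${\cal M}_1$ is the family of its maximum matchings.
Put $P_1=\bigcap_{N\in{\cal M}_1}P(N)$.
Among the neighbors of $a$ outside $P_1$, let $s(a)$ be the set of best ones,
and put $E_2=\{(a,p)\mid p\in f(a)\cup s(a)\}$.

\begin{Theorem}[{\rm Abraham et al.~\cite{AIKM}}]\label{Abraham}
For an applicant-complete matching $M$ of $G$, popularity is equivalent to
the pair of conditions $M\cap E_1\in{\cal M}_1$ and $M\subseteq E_2$.
\end{Theorem}

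Our goal is the next theorem.
A {\em cover} of $G_1$ is a set of vertices meeting every edge of $E_1$.

\begin{Theorem}[{\rm Matsui and Hamaguchi~\cite{MH}}]\label{Main}
Take any minimum cover $X$ of $G_1$, and write
$X_A=A\cap X$, $\overline{X_A}=A\setminus X$,
$X_P=P\cap X$, $\overline{X_P}=P\setminus X$, and
\[
\widetilde{E}
=\bigl(E_1\cap(X_A\times\overline{X_P})\bigr)
\cup\bigl(E_1\cap(\overline{X_A}\times X_P)\bigr)
\cup\bigl(E_2\cap(\overline{X_A}\times\overline{X_P})\bigr).
\]
The popular matchings of $G$ are exactly the applicant-complete matchings $M$
with $M\subseteq\widetilde{E}$ and $X_P\subseteq P(M)$.
\end{Theorem}

The statement in~\cite{MH} also assumes that a popular matching exists.
We do not need this assumption.

\section{Characterization of Popular Matchings}

We begin with the exchange on which the proof rests.

\begin{Lemma}\label{exchange}
In a bipartite graph with sides $A$ and $P$,
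let $N$ be a maximum matching and $L$ any matching. Then
\begin{itemize}
\item[\rm (i)] some maximum matching $N'$ has
  $P(N')=P(N)$ and $A(N')\supseteq A(L)$;
\item[\rm (ii)] some maximum matching $N'$ has
  $A(N')=A(N)$ and $P(N')\supseteq P(L)$.
\end{itemize}
\end{Lemma}

\noindent
{\bf Proof.}
Suppose that $(a,p)\in L$ and $a\notin A(N)$.
Being maximum, $N$ has an edge at $p$, and this edge is not in $L$.
Replacing it by $(a,p)$ keeps $P(N)$ and increases $|N\cap L|$.
Repeating this as long as possible gives (i), and (ii) is symmetric.
\QED

\bigskip

For the rest of this section, fix an applicant-complete matching $M$
and put $M_1=M\cap E_1$.
Call the applicants in $A(M_1)$ {\em satisfied}
and the others {\em unsatisfied}.
Define $G_M=(A\cup P,E_M)$ by
\[
E_M=E_1\cup\{(a,p)\in E\mid a \mbox{ prefers } p \mbox{ to } M(a)\}.
\]
In $G_M$, the neighbors of a satisfied applicant $a$ are the posts in $f(a)$.
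Those of an unsatisfied applicant $a$ are exactly the posts
she prefers to $M(a)$.

\begin{Lemma}\label{votes}
The applicant-complete matching $M$ is popular if and only if
$M_1$ is a maximum matching of $G_M$.
\end{Lemma}

\noindent
{\bf Proof.}
Let $M'$ be any matching of $G$.
A satisfied applicant is indifferent between $M$ and $M'$
if she has an edge in $M'\cap E_M$, and prefers $M$ otherwise.
An unsatisfied applicant prefers $M'$ exactly when
she has an edge in $M'\cap E_M$.
Hence
\begin{equation}\label{count}
\Delta(M',M)=|M'\cap E_M|-|M_1|-u(M'),
\end{equation}
where $u(M')$ is the number of unsatisfied applicants who prefer $M$ to $M'$.
If $M_1$ is maximum in $G_M$, the right-hand side is never positive,
so $M$ is popular.

Suppose that $M_1$ is not maximum in $G_M$.
By Lemma~\ref{exchange}(ii), $G_M$ has a maximum matching $N$
with $P(N)\supseteq P(M_1)$.
The set $Q=P(N)\setminus P(M_1)$ has $|N|-|M_1|\ge 1$ elements; fix $q\in Q$.
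If $M$ gives $q$ to an applicant $b$, we may assume that $b\in A(N)$:
apply Lemma~\ref{exchange}(i), which keeps $P(N)$,
with $L$ consisting of one first-choice edge of $b$.

Let $M'$ consist of $N$ and all edges of $M$ that share no vertex with $N$.
Consider an unsatisfied applicant $a$ who prefers $M$ to $M'$.
Then $a\notin A(N)$, since an edge of $N$ would make her better off.
In particular, $M(a)\neq q$.
As her edge of $M$ is missing from $M'$, we have $M(a)\in P(N)$,
and as she is unsatisfied, $M(a)\notin P(M_1)$.
Thus $M(a)\in Q\setminus\{q\}$.
It follows that $u(M')\le|Q|-1$, and (\ref{count}) gives
\[
\Delta(M',M)\ge |N|-|M_1|-(|Q|-1)=1 .
\]
So $M$ is not popular.
\QED

\bigskip

\noindent
{\bf Proof of Theorem~\ref{Abraham}.}
If $M$ is popular, then $M_1\in{\cal M}_1$ by Lemma~\ref{votes},
because $E_1\subseteq E_M$.
We may therefore assume $M_1\in{\cal M}_1$ in both directions.
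The post $M(a)$ of an unsatisfied applicant $a$ is missed by $M_1$,
so it lies outside $P_1$.
It thus belongs to $s(a)$ exactly when all the posts she prefers to it
lie in $P_1$.
Hence $M\subseteq E_2$ is equivalent to
\begin{equation}\label{better}
p\in P_1 \quad\mbox{for every } (a,p)\in E_M \mbox{ with $a$ unsatisfied.}
\end{equation}
By Lemma~\ref{votes}, it remains to show that (\ref{better}) holds
if and only if $M_1$ is maximum in $G_M$.

Suppose that (\ref{better}) holds, and let $N$ be a matching of $G_M$.
By Lemma~\ref{exchange}(ii), some $N'\in{\cal M}_1$
matches all posts of $N\cap E_1$.
The edges of $N\setminus E_1$ belong to unsatisfied applicants,
so their posts lie in $P_1\subseteq P(N')$.
Thus $P(N)\subseteq P(N')$, and $|N|\le|N'|=|M_1|$.

Suppose that (\ref{better}) fails at $(a,p)$.
Then some matching in ${\cal M}_1$ misses $p$.
By Lemma~\ref{exchange}(i) with $L=M_1$, we can choose it to match
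all satisfied applicants and so, having size $|M_1|$, no others.
Adding $(a,p)$ yields a matching of $G_M$ larger than $M_1$.
\QED

\bigskip

To pass to covers, we use the classical min-max formula.

\begin{Theorem}[{\rm K\"onig~\cite{K}}]\label{Konig}
If $X$ is a minimum cover of $G_1$ and $N\in{\cal M}_1$, then $|X|=|N|$.
\end{Theorem}

\noindent
{\bf Proof of Theorem~\ref{Main}.}
By Theorems~\ref{Abraham} and~\ref{Konig},
$M$ is popular if and only if $|M_1|\ge|X|$ and $M\subseteq E_2$.

Suppose that these two conditions hold.
The edges of $M_1$ are disjoint and all meet $X$,
so $X$ consists of exactly one end of each.
Hence $X_P\subseteq P(M)$,
and $M_1$ lies in the first two parts of $\widetilde{E}$.
The other edges of $M$ avoid $X$, and so lie in the third part.

Conversely, let $M\subseteq\widetilde{E}$ and $X_P\subseteq P(M)$.
Being applicant-complete, $M$ matches every vertex of $X$.
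An edge of $\widetilde{E}$ that meets $X$ lies in $E_1$
and has only one end in $X$, so $|M_1|\ge|X|$.
Also $M\subseteq\widetilde{E}\subseteq E_2$.
\QED

\section{Optimal Popular Matching}

Kavitha and Nasre~\cite{KN} and McDermid and Irving~\cite{MI}
optimized over popular matchings for strict lists.
For lists with ties, Matsui and Hamaguchi~\cite{MH} use Theorem~\ref{Main}
to reduce the minimization of edge costs to an assignment problem:
find a cheapest matching in $\widetilde{E}$ that matches
all of $A\cup X_P$.
Their procedure first runs the algorithm of~\cite{AIKM}
to decide whether a popular matching exists.
As Theorem~\ref{Main} holds without the existence assumption,
this test can be skipped.
The assignment problem is infeasible precisely when
the instance has no popular matching.

\section{Discussions}

The proof of Theorem~\ref{Main} above takes the place of
the two lemmas and the intermediate theorem on linear programs in~\cite{MH}.
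The remainder of Section~3 proves the theorem of Abraham et al.,
which~\cite{MH} takes as given.

We quoted K\"onig's theorem because it is standard,
but it also follows from Lemma~\ref{exchange}.
Let $k$ be the size of the matchings in ${\cal M}_1$;
clearly no cover has fewer than $k$ vertices.
Let $H$ be $G_1$ with the posts in $P_1$ deleted.
For any matching of $H$, Lemma~\ref{exchange}(ii) gives a member of ${\cal M}_1$
that matches all its posts, as well as $P_1$.
So matchings of $H$ have at most $k-|P_1|$ edges,
and every member of ${\cal M}_1$ restricts to a maximum matching of $H$.
Fix one such restriction $L$, and let $(a,p)$ be an edge of $H$.
Since $p\notin P_1$, some maximum matching of $H$ misses $p$,
and by Lemma~\ref{exchange}(i) we may take its applicant set to be $A(L)$.
The edge $(a,p)$ cannot be added to it, so $a\in A(L)$.
Therefore $P_1\cup A(L)$ is a cover of $G_1$ of size $k$.
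With this paragraph, the proof of Theorem~\ref{Main}
depends on no outside result.

\begin{thebibliography}{99}

\bibitem{AIKM}
D.~J. Abraham, R.~W. Irving, T.~Kavitha, and K.~Mehlhorn,
``Popular matchings,''
{\em SIAM Journal on Computing}, {\bf 37} (2007), pp.~1030--1045.

\bibitem{ACJ}
R.~Acharyya, S.~Chakraborty, and N.~Jha,
``Counting popular matchings in house allocation problems,''
arXiv:1312.3552 (2013).

\bibitem{BK}
E.~B\'erczi-Kov\'acs and K.~Kosztol\'anyi,
``Testing popularity in linear time via maximum matching,''
{\em Discrete Applied Mathematics}, {\bf 366} (2025), pp.~152--160.

\bibitem{G}
P.~G\"ardenfors,
``Match making: assignments based on bilateral preferences,''
{\em Behavioral Science}, {\bf 20} (1975), pp.~166--173.

\bibitem{KT}
Y.~Kanaya and K.~Takazawa,
``On the equivalence of the graph-structural and optimization-based
characterizations of popular matchings,''
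arXiv:2508.00349 (2025, revised 2026).

\bibitem{KN}
T.~Kavitha and M.~Nasre,
``Optimal popular matchings,''
{\em Discrete Applied Mathematics}, {\bf 157} (2009), pp.~3181--3186.

\bibitem{KNN}
T.~Kavitha, M.~Nasre, and P.~Nimbhorkar,
``Popularity at minimum cost,''
arXiv:1009.2591 (2010).

\bibitem{K}
D.~K\"onig,
``Gr\'afok \'es m\'atrixok,''
{\em Matematikai \'es Fizikai Lapok}, {\bf 38} (1931), pp.~116--119.

\bibitem{MH}
T.~Matsui and T.~Hamaguchi,
``Characterizing a set of popular matchings defined by
preference lists with ties,''
arXiv:1601.03458 (2016).

\bibitem{MI}
E.~McDermid and R.~W. Irving,
``Popular matchings: structure and algorithms,''
{\em Journal of Combinatorial Optimization}, {\bf 22} (2011), pp.~339--358.

\bibitem{MD}
N.~S. Mendelsohn and A.~L. Dulmage,
``Some generalizations of the problem of distinct representatives,''
{\em Canadian Journal of Mathematics}, {\bf 10} (1958), pp.~230--241.

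\end{thebibliography}

\end{document}
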